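# One-Point Concavity Is Harder than Concavity: The Complexity of Federated Nonconvex Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

One-point convexity is a popular relaxation of convexity, and in smooth minimization it costs essentially nothing. In nonconvex minimax optimization, however, the best known stochastic gradient complexity is $O(\epsilon^{-8})$ when the inner problem is one-point-concave, against $O(\epsilon^{-6})$ when it is concave. We prove that this gap cannot be closed. Up to logarithmic factors, nonconvex-one-point-concave problems have complexity $\epsilon^{-4}+\sigma^2\epsilon^{-8}$, where $\sigma^2$ is the gradient variance. The lower bound holds for all randomized algorithms. It also separates the two classes for exact gradients, where concave problems have complexity $\epsilon^{-3}$. We then determine the optimal number of communication rounds in the federated setting, for arbitrary client weights and unequal numbers of local steps. In particular, the $O(1/(n\epsilon^8))$ gradients per client and $O(\epsilon^{-4})$ rounds of Fed-Norm-SGDA+ are jointly optimal, even for identical clients.

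## 1 Introduction

Adversarial training, generative modeling and robust learning lead to minimax problems whose inner objective need not be concave. Their data is often held by clients that differ in both distribution and computing power. Without structure in the inner problem, even evaluating the worst-case loss is intractable.

The federated minimax literature has adopted *one-point concavity*, also called star-concavity, as such a structure. It requires the concavity inequality only between an arbitrary point and a maximizer. For a single player this is as good as concavity: accelerated methods and SGD keep their convex rates, up to logarithms [Hinder et al., 2020; Gower et al., 2021].

For nonconvex-one-point-concave (NC-1PC) problems, three successive papers reduced the per-client gradient complexity from $\epsilon^{-12}$ to $1/(n\epsilon^8)$, and the number of rounds to $\epsilon^{-4}$ (Table 1). The last of these, Sharma et al. [2023], proves identical guarantees for NC-1PC and nonconvex-concave (NC-C) problems. Faster methods exist for NC-C problems, so it is natural to expect faster methods for NC-1PC problems too. We show that there are none.

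**Table 1.** Cost of reaching an $\epsilon$-stationary point with $n$ equally weighted clients. Other parameters are fixed.

| Work | Exact gradients ($n=1$) | Stochastic gradients per client | Rounds |
|---|---|---|---|
| **NC-C** | | | |
| Known rates for $n=1$ (Section 2.1) | $\epsilon^{-3}$ | $\epsilon^{-6}$ | – |
| **NC-1PC** | | | |
| Deng and Mahdavi [2021] | – | $O(\epsilon^{-12})$ | $O(n^{1/6}\epsilon^{-8})$ |
| Sharma et al. [2022] | – | $O(\epsilon^{-8})$ | $O(\epsilon^{-7})$ |
| Sharma et al. [2023] | – | $O(1/(n\epsilon^{8}))$ | $O(\epsilon^{-4})$ |
| **Lower bounds (Theorems 1, 2)** | $\tilde\Omega(\epsilon^{-4})$ | $\tilde\Omega(1/(n\epsilon^{8}))$ | $\tilde\Omega(\epsilon^{-4})$ |
| **Upper bound (Theorem 3)** | $O(\epsilon^{-4})$ | $O(\epsilon^{-4}+1/(n\epsilon^{8}))$ | $O(\epsilon^{-4})$ |

**Contributions.** We study

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y}\Big\{F(x,y):=\sum_{i=1}^n p_if_i(x,y)\Big\},\tag{1}$$

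where the weights $p_i>0$ sum to one and client $i$ computes $\tau_i$ stochastic gradients per round.

- We determine the gradient complexity of NC-1PC problems in all parameters, up to logarithms. To our knowledge, this is the first separation between concavity and one-point concavity in nonconvex minimax optimization.
- For identical clients, any speedup beyond logarithmic factors requires $\tilde\Omega(\epsilon^{-4}/\log n)$ rounds.
- For heterogeneous clients with only $F$ one-point-concave, we determine the round complexity for all $p_i$ and $\tau_i$. No amount of local computation brings it below $\tilde\Omega(\epsilon^{-4})$.

## 2 Related Work

### 2.1 Single-client minimax

**Nonconvex-concave.** The rates $\tilde O(\epsilon^{-3})$ for exact gradients and $O(\epsilon^{-6})$ for stochastic gradients appear in Thekumparampil et al. [2019] and Zhang et al. [2022]. Wu et al. [2026] prove matching lower bounds for zero-respecting methods. Pan et al. [2026] establish $\Theta(\epsilon^{-3})$ for all deterministic methods.

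**Beyond concavity.** Smoothed gradient descent ascent [Zhang et al., 2020] has been extended to inner problems satisfying Polyak–Łojasiewicz (PL) and Kurdyka–Łojasiewicz conditions [Yang et al., 2022; Li et al., 2025]. Pan and Li [2026] show that the PL condition is harder than strong concavity. That separation already occurs in minimization [Yue et al., 2023], whereas ours does not. Li and Pan [2026] prove an $\Omega(\epsilon^{-4})$ bound for nonsmooth weakly convex minimization. Their oracle gives no access to a smooth representation $F$, which can help, as the NC-C rate shows.

### 2.2 Distributed/federated minimax

The NC-1PC results in Table 1 are upper bounds. The best of them [Sharma et al., 2023, Theorem 3] assumes that the clients share a maximizer, have bounded heterogeneity, are Lipschitz in $x$, and have bounded $y$-iterates. Lower bounds for distributed *minimization* appear in Arjevani and Shamir [2015], Woodworth et al. [2021] and Tyurin and Richtárik [2023].

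**Differences from related work.** The new ingredient is the hard function described in Section 5.3. We combine it with the following known ideas:

- the maximum-of-coordinates function of Nemirovski and Yudin [1983];
- robust zero-chains, soft projections and Bernoulli oracles [Carmon et al., 2020; Arjevani et al., 2023];
- preservation of star-convexity by Moreau envelopes [Martínez-Rubio, 2025];
- the methods for distributing a chain and counting its progress in the three lower-bound papers just cited.

Our matching algorithm is a variant of smoothed gradient descent ascent, with the normalized averaging of Wang et al. [2020].

## 3 Preliminaries

**Notations.** Norms are Euclidean. The letters $c,C$ denote positive universal constants that may change between occurrences. Let $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$.

**Assumption 1 (Smoothness).** Each $f_i$ is differentiable, and $\nabla F$ is $L$-Lipschitz on $\mathbb R^{d_x}\times\mathcal Y$.

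**Assumption 2 (Local variance).** Each query by client $i$ returns a fresh unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$.

**Assumption 3 (Size).** The set $\mathcal Y\ni0$ is convex and compact with diameter at most $D$, and $\Phi(0)-\inf\Phi\le\Delta$.

**Assumption 4 (One-point concavity).** For every $x$ there is $y^*(x)\in\arg\max_{y\in\mathcal Y}F(x,y)$ such that

$$\Phi(x)-F(x,y)\le\langle\nabla_yF(x,y),\,y^*(x)-y\rangle\qquad\text{for all }y\in\mathcal Y.$$

**Convergence metrics.** Since $\Phi$ can be nonsmooth, we use its Moreau envelope $\Phi_{1/2L}(x)=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}$.

**Definition 1 (Stationarity).** A random point $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi_{1/2L}(\hat x)\|\le\epsilon$.

**Definition 2 (Algorithms).** In each of $T$ rounds, client $i$ makes $\tau_i$ queries in $\mathbb R^{d_x}\times\mathcal Y$. A query is any measurable function of a shared random seed, all replies from earlier rounds, and that client's earlier replies in the current round. The output may depend on the seed and all replies. An algorithm *solves* a class if its output is $\epsilon$-stationary on every instance, in every dimension.

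Our bounds are stated in terms of

$$\mathcal R=\frac{L^3D^2\Delta}{\epsilon^4},\qquad \mathcal B=\frac{\sigma^2L^2D^2}{\epsilon^4},\qquad \tau_*=\Big(\sum_i\frac{p_i^2}{\tau_i}\Big)^{-1},\qquad\Lambda=\log_2(2+\mathcal R).$$

A tilde hides powers of $\Lambda$. For equal weights and $\tau_i=\tau$, we have $\tau_*=n\tau$.

## 4 A Normalized Smoothed Algorithm

Algorithm 1 keeps $x$ near a slowly moving anchor $u$. Each client averages its gradients before aggregation, so unequal $\tau_i$ cause no bias.

> **Algorithm 1.** Input: integers $b,t_0$ and a step size $\beta$. Set $x_0=u_0=0$ and $y_0=0$. Let $\beta_t=0$ for $t<t_0$, and $\beta_t=\beta$ afterwards.
>
> For $t=0,\dots,2t_0-1$:
> 1. Over $b$ rounds, client $i$ averages $b\tau_i$ stochastic gradients at $(x_t,y_t)$ into $g_i$.
> 2. The server forms $g=(g_x,g_y)=\sum_ip_ig_i$ and sets
> $$x_{t+1}=u_t-\frac{g_x}{2L},\qquad y_{t+1}=\mathrm{Proj}_{\mathcal Y}\Big(y_t+\frac{g_y}{10L}\Big),\qquad u_{t+1}=u_t-\frac{\beta_t}{L}g_x.$$
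>
> Return $u_t$ for a uniformly random $t\in\{t_0,\dots,2t_0-1\}$.

## 5 Complexity Results

The lower bounds assume that, for a sufficiently small universal $c$,

$$\epsilon\le c\,\Lambda^{-4}\min\{LD,\sqrt{L\Delta}\}.\tag{2}$$

### 5.1 Identical clients

**Theorem 1.** *Under (2), every algorithm that solves the class given by Assumptions 1–4 with $f_1=\dots=f_n$ satisfies*

$$T\cdot\min\Big\{\sum_i\tau_i,\ \ \max_i\tau_i+(1+\mathcal B)\log n\Big\}\ \ge\ \frac{c\,\mathcal R(1+\mathcal B)}{\Lambda^{19}}.$$

The proof is in Appendix B. We have not optimized the logarithmic factor.

**Remark 1.** The hard instances satisfy more than is required. The set $\mathcal Y$ is a Euclidean ball. The function $F$ is $L$-smooth on the whole space and $C(LD+\sqrt{L\Delta})$-Lipschitz in $x$. Moreover, $F(x,\cdot)$ is one-point-concave on the whole space at *every* global maximizer, and one of these lies in $\mathcal Y$. The proof also allows $y$-queries in any larger ball of prescribed radius, and exact function values when $\sigma=0$. Theorem 1 therefore covers the setting of Sharma et al. [2023].

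**Corollary 1.1 (Separation from concavity).** *For $n=1$ and under (2), the gradient complexity of NC-1PC problems is*

$$\tilde\Theta\Big(\frac{L^3D^2\Delta}{\epsilon^4}+\frac{L^5D^4\Delta\,\sigma^2}{\epsilon^8}\Big).$$

This follows from Theorems 1 and 3 with $n=\tau_1=1$. Applying Theorem 1 to each term of its minimum gives the next statement.

**Corollary 1.2 (Optimality of Fed-Norm-SGDA+).** *Fix $L,D,\Delta,\sigma>0$ and let $\tau_i=\tau$. Every algorithm needs $T\tau=\tilde\Omega(1/(n\epsilon^8))$ gradients per client. In addition, either $T\log n=\tilde\Omega(\epsilon^{-4})$, or $T\tau=\tilde\Omega(\epsilon^{-8})$ and there is essentially no speedup.*

### 5.2 Heterogeneous clients

**Theorem 2.** *Let $n\ge2$. Under (2), every algorithm that solves the class given by Assumptions 1–4 satisfies*

$$T\ge c\,\Lambda^{-19}\,\mathcal R\,(1+\mathcal B/\tau_*).$$

*If $p_i=1/n$ and $\tau_i=\tau$, this holds even when every $f_i$ is $L$-smooth.*

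**Theorem 3.** *Let Assumptions 1–4 hold and $\epsilon\le\min\{LD,\sqrt{L\Delta}\}$. With suitable parameters, Algorithm 1 returns an $\epsilon$-stationary point in $T\le C\,\mathcal R\,(1+\mathcal B/\tau_*)$ rounds.*

The proofs are in Appendices B and C. Theorem 3 needs no common maximizer, heterogeneity bound or Lipschitz condition in $x$.

**Remark 2.** Theorem 1 is also tight for all $\tau_i$, up to powers of $\Lambda$ and a factor $\log(2n)$. Identical clients may use weights $p_i\propto\tau_i$, which gives $O(\mathcal R(1+\mathcal B/\sum_i\tau_i))$ rounds. Alternatively, the fastest client can run Algorithm 1 alone in $O(1+\mathcal R(1+\mathcal B)/\max_i\tau_i)$ rounds. The better of the two matches the lower bound.

### 5.3 Why one-point concavity is harder

We start from a maximum of $K\approx\epsilon^{-4}$ smooth payoffs that must be discovered in order. Place the payoffs along a directed path, and let $y$ be a unit flow that stops at the best one. After smoothing, this is a concave problem in which each query reveals one new payoff. However, an optimal flow can have norm of order $\sqrt K$, which violates the bound on $D$.

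Adding dyadic shortcuts makes the norm polylogarithmic. In a concave problem, the gradient would then reveal every profitable shortcut, and the algorithm could skip ahead.

One-point concavity only requires the gradient to correlate with the direction to one optimal flow. We may therefore *mask* the gradient of any shortcut that this flow avoids. We mask a shortcut when the norm of the remaining coordinates of $x$ drops by a constant factor across it. This hides every profitable shortcut into the undiscovered region. A norm can drop only logarithmically many times, so few shortcuts are masked and a short optimal flow always survives.

## 6 Conclusion

Replacing concavity by one-point concavity raises the complexity exponents of nonconvex minimax optimization from $3$ and $6$ to $4$ and $8$. Our bounds are tight up to logarithms and concern high-dimensional problems with full participation and bounded-variance noise. We leave open the exact logarithmic factors and partial participation. We also leave open the round complexity for distinct clients that share a maximizer and take far more than $1+\mathcal B$ local steps.

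# Appendix

Appendix A collects basic tools. Appendix B proves the lower bounds, and Appendix C proves the upper bound.

## A Background

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Put $\zeta(u)=u^2(1-\chi(u))$. Both functions are nonnegative with bounded second derivative, so $\chi'^2\le C\chi$ and $\zeta'^2\le C\zeta$. For $s>0$ define the *soft norm*

$$[v]_s=s\Big(1+\sum_i\zeta(v_i/s)\Big)^{1/2}.$$

**Lemma A.1 (Soft norms).** *Let $S=[v]_s$, and let $S'$ be the soft norm of a subvector of $v$.*

1. *We have $s\le S\le s+\|v\|$ and $|v_i|\le2S$. Coordinates in $[-s,s]$ contribute nothing to $S$. The coordinates of magnitude at least $2s$ have joint norm at most $S$.*
2. *We have $\|\nabla S\|\le C$ and $\|\nabla^2S\|\le C/S$.*
3. *The gate $\gamma=\chi(4S'/S)$ equals $1$ if $S\ge4S'$ and $0$ if $S\le2S'$. Also $\|\nabla^j\gamma\|\le CS^{-j}$ for $j=1,2$.*

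*Proof.* Part 1 follows from the definition. Part 2 follows from $\|\nabla(S^2)\|^2\le CS^2$ and $\|\nabla^2(S^2)\|\le C$. For part 3, use the chain rule and note that the derivatives of $\gamma$ vanish unless $S'\ge S/4$. ∎

We also use two standard facts.

**Lemma A.2 (Partial maximization).** *Let $H(w,z)$ be $C^2$ and $\frac12$-strongly concave in $z$ on a compact convex set $\mathcal P$. Then $\max_{z\in\mathcal P}H$ has gradient $\nabla_wH(w,z(w))$, where $z(w)$ is the maximizer. Suppose $\|\nabla^2_{ww}H\|\le A$ and $\|\nabla^2_{zw}H\|\le B$ for $z\in\mathcal P$ and $w$ in a convex set. On that set, $z(w)$ is $2B$-Lipschitz and the gradient is $(A+2B^2)$-Lipschitz.*

**Lemma A.3 (Moreau envelope; see Davis and Drusvyatskiy, 2019).** *Under Assumption 1, $\Phi$ is $L$-weakly convex. The minimizer $x^+$ defining $\Phi_{1/2L}(x)$ is unique and is $2$-Lipschitz in $x$. Moreover, $\nabla\Phi_{1/2L}(x)=2L(x-x^+)\in\partial\Phi(x^+)$.*

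## B Lower Bounds (Theorems 1 and 2)

### B.1 The hard function

Fix integers $N\ge N_0$ and $K\ge4N$, and a number $\Lambda$ with $\log_2K\le\Lambda\le K^{1/5}$. Set

$$\delta=1/N,\qquad s=\delta/(16K),\qquad\nu=s^2,\qquad r=\eta\nu.$$

The universal constants $\eta\le1/8$ and $C_1$ are fixed in the proof of Lemma B.1. The large universal constant $N_0$ is chosen after all other constants of the construction.

**Graph.** The nodes are $1,\frac32,2,\dots,K,K+\frac12$. The edge set $E$ consists of:

- *short edges* $(v,v+\frac12)$ between consecutive nodes;
- *shortcuts* $(a,a+2^j)$ for integers $j\ge1$ and $a\equiv1\pmod{2^j}$ with $a+2^j\le K$.

Let $\mathcal P\subset[0,1]^E$ be the convex hull of the indicator vectors of directed paths starting at node $1$, including the empty path. For $z\in\mathcal P$, the distribution of the endpoint is the affine function

$$q_v(z)=\mathbf 1[v=1]+\sum_{e\text{ into }v}z_e-\sum_{e\text{ out of }v}z_e.$$

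**Payoffs.** Let $\omega(u)=\int_0^u\chi(t/5)\,dt$. For $x\in\mathbb R^K$ and $1\le j\le K$, put

$$m_j=\delta\sum_{i<j}\chi(x_i/\delta),\qquad o_j=\delta\,\omega(m_j)+\frac{\delta j}{K},\qquad c_j=-x_j-o_j,\qquad c_{j+1/2}=-4\delta-o_j.$$

Note that $o_j\ge0$ and $o_{j+1}-o_j\ge\delta/K$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(u)=-(1+\|\chi'\|_\infty)\,(1-\chi(2u))\,\chi(\max\{u,0\}/3).$$

Set

$$h(x)=\delta^2\sum_i\varphi(x_i/\delta),\qquad\bar\Phi(x)=h(x)+\max_vc_v(x).$$

**Masks.** Let $S_j=[(x_j,\dots,x_K)]_s$. A shortcut $e=(a,b)$ has gate $\gamma_e=\chi(4S_b/S_a)$, and is *active* at $x$ if $\gamma_e(x)>0$. For scalars $y\in\mathbb R$ and $z\in[0,1]$, write $t=\eta(z+\nu)$ and

$$A=(y-x_b)\,\chi(y/t)\,\chi(x_b/t),\qquad\psi(z)=\nu z+\frac{C_1\nu z^2}{z+\nu},$$

$$M_e(x,y,z)=\gamma_e(x)\Big[zA\,\chi\Big(\frac z{5S_a}\Big)+\psi(z)\Big].$$

Short edges are never active and have $M_e=0$. For every edge let $W_e=\frac12(z-y)^2+M_e$.

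**The function.** For $w=(x,y)\in\mathbb R^K\times\mathbb R^E$, define

$$H(w,z)=h(x)+\sum_vq_v(z)c_v(x)-\sum_eW_e(x,y_e,z_e),$$

$$\bar f(w)=\max_{z\in\mathcal P}H(w,z),\qquad g(w)=\bar f(w)+\tfrac12\|y\|^2.$$

**Levels.** The coordinate $x_j$ has level $j$, and $y_{(a,b)}$ has level $\lfloor b\rfloor$. A level contains at most $\Lambda+3$ coordinates. Let $\Pi_k$ set the coordinates of level greater than $k$ to zero. Let $\mathcal O_k(\vartheta)$ be the open set where all of those coordinates have magnitude less than $\vartheta$.

### B.2 Intermediate Lemmas

The first lemma shows that a masked edge penalty is one-point-convex at the origin.

**Lemma B.1 (Edge penalties).**

1. *We have $\partial_z^2W_e\ge\frac12$ and $\partial_zW_e\ge z/2-y$.*
2. *If $e$ is active, then $W_e(x,\theta y,\theta z)\le\theta W_e(x,y,z)$ for $\theta\in[0,1]$, and $W_e>0$ unless $y=z=0$.*
3. *The gradient and Hessian of $M_e$ in $(x,y,z)$ have norm at most $C$. They vanish where $e$ is inactive.*

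**Lemma B.2 (One-point concavity and smoothness).** *On $\{\|x\|\le2K\}$ the following hold.*

1. *We have $\max_y\bar f(x,y)=\bar\Phi(x)$, and some maximizer has norm at most $C\Lambda$.*
2. *The function $\bar f(x,\cdot)$ is one-point-concave on $\mathbb R^E$ at every maximizer.*
3. *The gradient $\nabla\bar f$ is $C\Lambda^2$-Lipschitz, and $\|\nabla_x\bar f\|\le C(\Lambda^2+\delta\sqrt K)$.*

Next, near-stationarity requires moving every coordinate of $x$.

**Lemma B.3 (Large subgradients).** *We have $\bar\Phi(0)-\inf\bar\Phi\le CK\delta^2$. If $\min_jx_j\le2\delta$, then every $v\in\partial\bar\Phi(x)$ satisfies $\|v\|^2\ge\delta/20$ and $\langle v,x\rangle\ge-6\delta\sqrt K\|v\|$.*

A query reveals at most one new level, and does so through a small gradient.

**Lemma B.4 (Chain property).** *Let $0\le k<K$. On $\mathcal O_k(r)$, the function $g$ depends only on levels at most $k+1$. If $k\ge1$, it is $13\delta$-Lipschitz there in the coordinates of level $k+1$.*

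To distribute the chain among clients, put $\alpha=r/8$ and $\mathcal O_k=\mathcal O_k(\alpha)$. Let $Q_k$ be the soft norm $[\cdot]_\alpha$ of the coordinates of $w$ of level at least $k$. For $1\le k<K$ define

$$d_k(w)=g(\Pi_{k+1}w)-g(\Pi_kw),\qquad J_k=\chi(4Q_{k+1}/Q_k)\,d_k,$$

and set $d_K=J_K=0$.

**Lemma B.5 (Links).**

1. *Let $1\le k\le K$. On $\mathcal O_k$ we have $g=g\circ\Pi_k+d_k$ and $\|\nabla d_k\|\le14\delta$. Also $J_j=J_j\circ\Pi_k$ for $j<k$, $J_k=d_k$, and $J_j=0$ for $j>k$.*
2. *Let $|b_k|\le2$ for all $k$. On $\{\|x\|\le2K,\|y\|\le K\}$, the gradient of $\sum_kb_kJ_k$ is $C\Lambda^3$-Lipschitz and has norm at most $C\Lambda^3K$.*

### B.3 Proof of Theorems 1 and 2

**Step 1: Hiding the coordinates.** Replace each coordinate of $w$ by a block of $d$ coordinates, which gives variables $X\in\mathbb R^{Kd}$ and $Y\in\mathbb R^{|E|d}$. In each block choose one *position*, uniformly and independently. Let $U,V$ be the linear maps that read off these positions. Put

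$$\rho(X)=\chi(\|X\|/K)\,X,\qquad w(X,Y)=(U\rho(X),VY).$$

Then $\|\rho\|\le2K$, $\|\nabla\rho\|\le C$ and $\|\nabla^2\rho\|\le C/K$.

By Lemma B.2, $g(w(X,Y))$ is $\bar G$-Lipschitz in $X$, where $\bar G=C(\Lambda^2+\delta\sqrt K)\le K/2-1$. Define $\varrho(0)=0$ and $\varrho'(u)=\min\{(u-K/2)_+,\bar G+1\}$, and let

$$\hat F(X,Y)=g(w(X,Y))-\tfrac12\|Y\|^2+\varrho(\|X\|).$$

Equivalently, $\hat F=\bar f(w)-\frac12\|Y^\perp\|^2+\varrho(\|X\|)$, where $Y^\perp$ collects the unchosen coordinates. Lemma B.2 shows that $\hat F(X,\cdot)$ is one-point-concave at every maximizer.

For a large universal $C_0$, some maximizer lies in the ball of radius $C_0\Lambda\le K$, and $\hat F$ is $\ell$-smooth with $\ell=C_0\Lambda^3$. We take this ball as the dual domain. The value function is

$$\hat\Phi(X)=\bar\Phi(U\rho(X))+\varrho(\|X\|).$$

By Lemma B.3, its initial gap is at most $C_0K\delta^2$.

**Step 2: Stationarity requires the last levels.** We claim that

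$$\|\nabla\hat\Phi_{1/2\ell}(X)\|\ge\sqrt\delta/6\quad\text{if the last $N$ coordinates of $U\rho(X)$ are at most }\delta.\tag{3}$$

By Lemma A.3, this gradient equals $2\ell(X-X^+)$ and lies in $\partial\hat\Phi(X^+)$. There are three cases.

- Suppose $\|X^+\|\ge K$. Then $\varrho'=\bar G+1$, so every subgradient has norm at least $1$.
- Suppose $\|X^+\|<K$ and some coordinate of $UX^+$ is at most $2\delta$. Each subgradient is $U^\top v+\theta X^+$ with $v\in\partial\bar\Phi(UX^+)$ and $\theta\ge0$. If $\theta>0$, then $\|X^+\|>K/2$, and Lemma B.3 gives $\langle U^\top v,X^+\rangle\ge-\frac12\|v\|\|X^+\|$. For every $\theta$, the squared norm is therefore at least $\frac34\|v\|^2>\delta/36$.
- Otherwise all coordinates of $U\rho(X^+)$ exceed $2\delta$. Then $C\|X-X^+\|\ge\|\rho(X)-\rho(X^+)\|\ge\delta\sqrt N=\sqrt\delta$, which suffices for large $C_0$.

**Step 3: Clients and oracles.** Choose $a_{ik}\ge0$ with $\sum_ip_ia_{ik}=1$ for every $k$, and set

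$$\hat f_i=\hat F+\sum_k(a_{ik}-1)\,J_k\circ w.$$

Then $\sum_ip_i\hat f_i=\hat F$. If all $a_{ik}\le3$, each $\hat f_i$ is $\ell$-smooth on the domain, by Lemma B.5(2) and the bounds on $\rho$.

By Lemma B.5(1), on the open set $\{w(X,Y)\in\mathcal O_k\}$ we have $\hat f_i=B_{ik}+a_{ik}\,d_k\circ w$, where

$$B_{ik}=\varrho(\|X\|)-\tfrac12\|Y\|^2+g(\Pi_kw)+\sum_{j<k}(a_{ij}-1)J_j(\Pi_kw).$$

The function $B_{ik}$ involves only positions of level at most $k$. The function $d_k\circ w$ involves only positions of level at most $k+1$.

Let $k(w)$ be the least $k\ge1$ with $w\in\mathcal O_k$. On each query, client $i$'s oracle draws a fresh coin $\xi\sim\mathrm{Bernoulli}(\pi_i)$ and returns

$$\nabla B_{ik}+\frac{\xi}{\pi_i}\,a_{ik}\nabla(d_k\circ w),\qquad k=k(w).\tag{4}$$

This is unbiased, with variance at most $Ca_{ik}^2\delta^2(1-\pi_i)/\pi_i$. When $\pi_i=1$, the oracle may also return the value $B_{ik}+a_{ik}d_k\circ w$.

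**Step 4: Progress.** Give each client a counter $\kappa$, initially $1$. After a query, client $i$ increases its counter by one if $\xi=1$, $a_{i\kappa}\ne0$ and $\kappa<K$. At the end of each round, all counters are raised to their maximum. The counters depend only on the coins.

Consider a simulated run in which (4) uses $k=k(\Pi_\kappa w)\le\kappa$. Condition on the coins and the algorithm's seed. By induction, a query made with counter $\kappa$ is a function of the positions of level at most $\kappa$. Indeed, its reply can involve level $\kappa+1$ only when the counter increases. Treat the output as a final query with $Y=0$.

Each block of $\rho(X)$ or $Y$ has at most $4K^2/\alpha^2$ entries of magnitude at least $\alpha$. Positions above level $\kappa$ are independent of the query. Hence the probability that some simulated query has $w\notin\mathcal O_\kappa$ is at most

$$\Big(1+T\sum_i\tau_i\Big)(K+|E|)\,\frac{4K^2}{\alpha^2d},$$

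which is at most $1/4$ for large $d$. A larger prescribed bound on $\|Y\|$ changes only the required $d$. Outside this event, $k(\Pi_\kappa w)=k(w)$ at every query, so the real and simulated runs coincide.

Suppose the common counter grows by at most $\mu$ per round in expectation, and $T\mu\le K/8$. By Markov's inequality, with probability at least $3/4$ it ends below $K/2+1\le K-N$. The output then satisfies the hypothesis of (3) with probability at least $1/2$. Averaging over the positions, some fixed choice of them has

$$\mathbb E\|\nabla\hat\Phi_{1/2\ell}(\hat X)\|\ge\sqrt\delta/12.\tag{5}$$

**Step 5: Scaling.** Take $\Lambda=\log_2(2+\mathcal R)$ and

$$\lambda=\frac D{2C_0\Lambda},\qquad G=\frac{L\lambda}\ell,\qquad N=\Big\lfloor\frac{G^2}{169\,\epsilon^2}\Big\rfloor,\qquad K=\Big\lfloor\frac{\Delta N^2}{C_0G\lambda}\Big\rfloor.$$

Up to universal factors,

$$N\asymp\frac{L^2D^2}{\Lambda^8\epsilon^2},\qquad\frac KN\asymp\frac{L\Delta}{\Lambda^3\epsilon^2},\qquad K\asymp\frac{\mathcal R}{\Lambda^{11}}.$$

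Condition (2) gives $N\ge N_0$, $K\ge4N$ and $K\ge\Lambda^5$. Also $K\le\mathcal R$, so the requirements of Section B.1 hold.

Let $f_i(X,Y)=G\lambda\,\hat f_i(X/\lambda,Y/\lambda)$. Assumptions 1, 3 and 4 hold. Gradients, including those of the Moreau envelope, are multiplied by $G$. The Lipschitz constant of $F$ in $X$ is at most $G(2\bar G+1)\le C(LD+\sqrt{L\Delta})$.

Since $(G\delta)^2\le C\Lambda^8\epsilon^4/(LD)^2$, Assumption 2 holds if $\pi_i=1$ or if

$$\pi_i=\min\Big\{1,\ C\Lambda^8\max_ka_{ik}^2/\mathcal B\Big\},\tag{6}$$

which we read as $1$ when $\mathcal B=0$. Finally, $G\sqrt\delta/12>\epsilon$. By (5), a successful algorithm must have

$$T\mu>K/8\ge c\,\mathcal R/\Lambda^{11}.\tag{7}$$

**Step 6: Choosing the coefficients.** Let $Z_i\sim\mathrm{Bin}(\tau_i,\pi_i)$ count client $i$'s successful coins in a round. The common counter grows by at most $\max_iZ_i$.

*Theorem 1.* Take $a_{ik}=1$, so that the clients are identical. Then (6) gives $\pi_i=\pi\le C\Lambda^8/(1+\mathcal B)$. We have $\mathbb E\max_iZ_i\le\pi\sum_i\tau_i$, and also

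$$\mathbb E\max_iZ_i\le\log\sum_i\mathbb E\,e^{Z_i}\le\log n+2\pi\max_i\tau_i.$$

Using the smaller bound as $\mu$ in (7) proves the theorem.

*Theorem 2.* We use two families.

First split the clients into groups $I_0,I_1$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Take $\pi_i=1$ and

$$a_{ik}=\mathbf 1[i\in I_{k\bmod2}]\Big/\sum_{j\in I_{k\bmod2}}p_j.$$

No client can advance twice in a round. Thus $\mu=1$ and $T\ge c\mathcal R/\Lambda^{11}$.

Next take $a_{ik}=\tau_*p_i/\tau_i$, with $\pi_i$ as in (6). We may use $\mu=\sum_i\tau_i\pi_i\le C\Lambda^8\tau_*/\mathcal B$, so $T\ge c\mathcal R\mathcal B/(\Lambda^{19}\tau_*)$.

The larger of the two bounds proves the theorem. If $p_i=1/n$ and $\tau_i=\tau$, both families have $a_{ik}\le3$, so every $f_i$ is $L$-smooth. ∎

### B.4 Proofs of the Intermediate Lemmas

**Proof of Lemma B.1.** Short edges are immediate, so consider a shortcut. We can write $A=tB(y/t,x_b/t)$ for a fixed smooth, compactly supported function $B$. Hence the first derivatives of $A$ in $(t,y,x_b)$ are bounded by $C$, and its second derivatives by $C/t$.

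Put $\tilde A=A\chi(z/(5S_a))$. On its support, $z+\nu\le11S_a$. Therefore, with $C_2$ independent of $\eta$,

$$|\tilde A|\le4t,\qquad|\partial_z\tilde A|\le C_2\eta,\qquad|\partial_y\tilde A|\le C_2,\qquad|\partial_z^2\tilde A|\le\frac{C_2\eta}{z+\nu}.$$

Fix $\eta=\min\{1/8,1/(40C_2)\}$ and $C_1=8C_2+2C_2^2$.

*Part 1.* Since $\psi$ is convex, $\partial_z^2W_e\ge1-3C_2\eta\ge\frac12$. At $z=0$,

$$\partial_zW_e=-y+\gamma_e(\tilde A+\nu)\ge-y+\gamma_e\nu/2.\tag{8}$$

Integrating in $z$ gives the second claim.

*Part 2.* Let $\mathcal D=y\partial_y+z\partial_z$. Direct calculation gives

$$\mathcal DW_e-W_e=\tfrac12(z-y)^2+\gamma_e\Big[z\,\mathcal D\tilde A+\frac{C_1\nu^2z^2}{(z+\nu)^2}\Big].$$

Here $|z\mathcal D\tilde A|\le C_2z(\eta z+|y|)$, and this term vanishes unless $|y|\le2t$.

- If $z\ge\nu$ and $|y|\le2t$, then $|y|\le4\eta z\le z/2$. Thus $|z\mathcal D\tilde A|\le5C_2\eta z^2\le z^2/8\le\frac12(z-y)^2$.
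- If $z<\nu$, then $|z\mathcal D\tilde A|\le C_2z(2z+|z-y|)\le\frac12(z-y)^2+C_1z^2/4$. The last term in the bracket is at least $C_1z^2/4$.

So $\mathcal DW_e\ge W_e$, which means that $W_e(x,\theta y,\theta z)/\theta$ is nondecreasing in $\theta\in(0,1]$. At $y=z=0$ we have $W_e=\partial_yW_e=0$. Letting $\theta\to0$ and using (8) gives $W_e\ge\gamma_e\nu z/2$. For $z=0$ we have $W_e=y^2/2$. This proves part 2.

*Part 3.* The function $zA$, its gradient and its Hessian are bounded by $C(z+\nu)^2$, $C(z+\nu)$ and $C$, respectively. By Lemma A.1, the $j$th derivatives of $\gamma_e\chi(z/(5S_a))$ are bounded by $CS_a^{-j}$ for $j\le2$. Since $z+\nu\le11S_a$ on the support, the product has bounded gradient and Hessian.

For the term $\gamma_e\psi$, use $\psi,\psi'\le C\nu$, $\psi''\le C$ and $\nu\le S_a^2$. Finally, all derivatives of $\chi$ vanish wherever $\chi$ does. ∎

**Proof of Lemma B.2.** The sequence $S_j$ is nonincreasing and lies in $[s,s+2K]$. It drops by a factor greater than two across an active shortcut. Shortcuts of the same length do not overlap, so at most $\log_2(1+2K/s)\le C\Lambda$ of each length are active. In total, **at most $C\Lambda^2$ shortcuts are active**.

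*Part 1.* Since $W_e\ge0$, we have $\bar f(x,y)\le\bar\Phi(x)$. Let $v$ maximize $c_v$. The binary expansion of $\lfloor v\rfloor-1$ splits $[1,\lfloor v\rfloor]$ into at most $\Lambda+1$ dyadic intervals.

Whenever an interval is an active shortcut, replace it by its two halves, and repeat. Each replacement uses a distinct active shortcut and adds one interval. Traverse unit intervals by two short edges, and append one more short edge if $v$ is a half-integer.

This gives a path to $v$ with at most $C\Lambda^2$ edges, none of them active. Its indicator $z^*$ satisfies $H((x,z^*),z^*)=\bar\Phi(x)$ and $\|z^*\|\le C\Lambda$.

*Part 2.* Let $y^*$ be any maximizer, with optimal flow $z^*$. All penalties $W_e$ vanish at this pair. By Lemma B.1, $y^*=z^*$ and $z^*$ is zero on active edges.

Take any $y$, with optimal flow $z$, and consider the pair $(1-\theta)(z^*,z^*)+\theta(y,z)$. Each penalty at this pair is at most $\theta$ times its value at $(y,z)$. For inactive edges the factor is $\theta^2$, and for active edges this is Lemma B.1(2). The rest of $H$ is affine in $z$. Therefore

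$$\bar f(x,(1-\theta)y^*+\theta y)\ge(1-\theta)\bar\Phi(x)+\theta\bar f(x,y).$$

By Lemmas B.1(1) and A.2, $\bar f$ is differentiable. Taking the left derivative at $\theta=1$ gives the inequality of Assumption 4.

*Part 3.* We have

$$\partial_io_j=\delta\,\chi'(x_i/\delta)\,\omega'(m_j)\,\mathbf 1[i<j],$$

and $\omega'$ vanishes on $[10,\infty)$. Since $\chi'^2\le C\chi$,

$$\sum_{i<j}\chi'(x_i/\delta)^2\le C/\delta\qquad\text{whenever }m_j\le10.\tag{9}$$

Also $\nabla^2o_j=\delta\omega''\nabla m_j\nabla m_j^\top+\delta\omega'\nabla^2m_j$ with $\|\nabla^2m_j\|\le C/\delta$. Thus each $c_v$ has gradient and Hessian bounded by $C$. Furthermore, $\|\nabla h\|\le C\delta\sqrt K$ and $\|\nabla^2h\|\le C$. Adding the active masks gives

$$\|\nabla_xH\|\le C(\Lambda^2+\delta\sqrt K),\qquad\|\nabla_{ww}^2H\|\le C\Lambda^2.$$

It remains to bound $\nabla^2_{zw}H$. The quadratic penalties contribute norm $1$. The masks contribute at most $C\Lambda^2$ rows of bounded norm, hence norm at most $C\Lambda$. The payoffs contribute the Jacobian of $(c_b-c_a)_{(a,b)\in E}$.

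To bound this Jacobian, split $E$ by edge length into at most $\Lambda+1$ directed paths. On each path, the linear part of the payoffs has operator norm at most $2$. The sequence $j\mapsto\omega'(m_j)\mathbf 1[i<j]$ has total variation at most $2\omega'(m_{i+1})$. So for a unit vector $u$, (9) gives

$$\sum_j|\langle\nabla o_{j+1}-\nabla o_j,u\rangle|\le2\delta\sum_{i<K:\,m_{i+1}\le10}|\chi'(x_i/\delta)|\,|u_i|\le C\sqrt\delta.$$

Each path therefore has a Jacobian of norm at most $C$, and the full Jacobian has norm at most $C\sqrt\Lambda$. Thus $\|\nabla^2_{zw}H\|\le C\Lambda$, and Lemma A.2 completes the proof. ∎

**Proof of Lemma B.3.** We have $\bar\Phi(0)\le0$, $h\ge-CK\delta^2$ and $c_{3/2}\ge-5\delta$. Since $K\delta\ge1$, the gap bound follows.

Let $j_0$ be the first index with $x_{j_0}\le2\delta$. Then $m_{j_0}=0$, so $c_{j_0}\ge-3\delta$. Hence every maximizing node is an integer $j$ with $x_j\le3\delta$.

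Let $Z$ be the set of maximizing nodes with $|x_j|<\delta$. Each of them has $\omega(m_j)\le4$, and so $m_j\le4$. The last one has $m_j\ge\delta(|Z|-1)$. Therefore $|Z|\le5N$.

A subgradient has the form $v=\nabla h+\sum_jq_j\nabla c_j$ for a distribution $q$ on the maximizing nodes. By the choice of $\varphi$,

$$-v_i\ \ge\ q_i-\delta\varphi'(x_i/\delta)-\delta|\chi'(x_i/\delta)|\ \ge\ q_i+\delta\,\mathbf 1[\,|x_i|\ge\delta,\ x_i\le3\delta\,].$$

If $q(Z)\ge\frac12$, Cauchy–Schwarz gives $\|v\|^2\ge1/(20N)$. Otherwise $\|v\|^2\ge\sum_{j\notin Z}2\delta q_j\ge\delta$.

Finally, $v\le0$ coordinatewise, and $v_i=0$ when $x_i\ge6\delta$. So $\langle v,x\rangle\ge-6\delta\|v\|_1\ge-6\delta\sqrt K\|v\|$. ∎

**Proof of Lemma B.4.** Let $w\in\mathcal O_k(r)$. Since $r\le s\le\delta/2$, the quantities $h$, $o_j$, $S_j$ and $\gamma_e$ depend only on $x_1,\dots,x_k$. Also $S_b=s$ for $b>k$. Edges of level greater than $k$ are of three kinds:

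- the *entry edge* $e_0=(k+\frac12,k+1)$, if $k\ge1$;
- *crossing* shortcuts $(a,b)$ with $a\le k<b$ and $S_a\ge4s$, which have $\gamma_e=1$;
- *dead* edges, namely edges with tail at least $k+1$, and shortcuts with $a\le k<b$ and $S_a<4s$.

Write the optimal flow $z$ as a mixture of paths with positive weights.

*Dead edges carry no flow.* Suppose one of the paths uses a dead edge. Let $a$ be the tail of its first dead edge, and let $v>a$ be its endpoint. Then $a$ is an integer, $|x_a|\le8s$, and all later edges are dead.

If $v$ is an integer, then $c_a-c_v\ge\delta/K-8s-r=8s-r$. Otherwise $c_a-c_v\ge4\delta-8s$, which is larger. Shift weight to the same path truncated at $a$. By Lemma B.1(1), each of the at most $2K$ removed edges has $\partial_zW_e\ge-r$. So $H$ increases at rate at least $8s-(2K+1)r>0$, a contradiction.

*The other flows are small.* Let $e=(a,b)$ be crossing or the entry edge, with $z_e>0$. Every path through $e$ ends at $b$, so we may shift weight to the path ending at $a$. Optimality gives

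$$z_e/2-r\le\partial_zW_e\le c_b-c_a.$$

For a crossing edge, $c_b-c_a\le|x_a|+r\le2S_a+r$, so $z_e\le5S_a$. For the entry edge, $c_b-c_a\le4\delta+r$, so $z_e\le9\delta$.

*Cancellation.* We may thus restrict the maximum to flows that vanish on dead edges and obey these two bounds. This set depends only on $x_1,\dots,x_k$. For such a flow, all cutoffs in the mask of a crossing edge equal one, because $|y_e|,|x_b|<r\le t$. Hence

$$W_e=\tfrac12z_e^2+\tfrac12y_e^2-z_ex_b+\psi(z_e).$$

In $H$, the resulting term $+z_ex_b$ cancels the term $-z_ex_b$ from the payoff. Dead edges have $W_e=y_e^2/2$.

For $k\ge1$ it follows that $H+\frac12\|y\|^2$ equals $z_{e_0}(y_{e_0}-x_{k+1})$ plus a function of $z$ and $\Pi_kw$. Both claims follow, since $\sqrt2\,z_{e_0}\le13\delta$. For $k=0$, the flow is zero and $g$ equals $-x_1$ plus a constant. ∎

**Proof of Lemma B.5.** By Lemma B.4, $d_j$ vanishes on $\mathcal O_{j-1}(r)$.

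*Part 1.* The case $k=K$ is trivial. For $k<K$, Lemma B.4 gives $g=g\circ\Pi_k+d_k$ on $\mathcal O_k$. Together with Lemma B.2(3), it also gives

$$\|\nabla d_k\|\le13\delta+C\Lambda^2r\sqrt{\Lambda+3}\le14\delta.$$

For $j>k$ we have $\mathcal O_k\subset\mathcal O_{j-1}(r)$, so $J_j=0$. For $j<k$, neither $d_j$ nor its gate depends on levels above $k$ within $\mathcal O_k$.

For $j=k$ we have $Q_{k+1}=\alpha$. If $Q_k\ge4\alpha$, the gate equals one. Otherwise all coordinates of level at least $k$ have magnitude below $8\alpha=r$, so $d_k=0$. In both cases $J_k=d_k$.

*Part 2.* Set to zero the coordinates of level at least $k$ that have magnitude at least $2\alpha$. This moves $w$ by at most $Q_k$, keeps it in the stated domain, and places it in the open set $\mathcal O_{k-1}(r)$.

Since $d_k$ vanishes there and is $C\Lambda^2$-smooth, we get $|d_k|\le C\Lambda^2Q_k^2$ and $\|\nabla d_k\|\le C\Lambda^2Q_k$. By Lemma A.1(3), $\nabla J_k$ has norm at most $C\Lambda^2Q_k$ and local Lipschitz constant at most $C\Lambda^2$.

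Finally, $J_k$ vanishes near $w$ unless $Q_k\ge2Q_{k+1}$. The sequence $Q_k$ is nonincreasing and lies in $[\alpha,4K]$, so this happens for at most $C\Lambda$ indices. Summing proves the claim. ∎

## C Convergence of Algorithm 1 (Theorem 3)

By rescaling, assume $L=D=1$, so that $\epsilon\le1$ and $\epsilon^2\le\Delta$. Write $P=\Phi_{1/2}$. Let

$$\Psi(y,u)=\min_x\{F(x,y)+\|x-u\|^2\}\le P(u),$$

with minimizer $\hat x(y,u)$. For iteration $t$, define

$$e_t=\|x_t-\hat x(y_t,u_t)\|,\qquad r_t=\|y_{t+1}-y_t\|,\qquad\xi_t=\|g-\nabla F(x_t,y_t)\|,$$

$$m_t=e_t+r_t+\xi_t,\qquad Z_t=P(u_t)-\Psi(y_t,u_t)+e_t^2,\qquad V_t=P(u_t)+Z_t.$$

### C.1 Intermediate Lemma

**Lemma C.1.** *Let $\beta\le c$. Then $e_0\le1+\sqrt\Delta$, and*

$$V_{t+1}\le V_t-\frac{m_t^2}{24}-\frac{\beta_t}2\|\nabla P(u_t)\|^2+2\xi_t^2+C\beta_t^2.$$

*If $\beta_t=0$, then also $Z_{t+1}\le12m_t+m_t^2$.*

### C.2 Proof of Theorem 3

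Take $\beta=c\epsilon^2$, $b=\max\{1,\lceil\sigma^2/(\tau_*\beta^2)\rceil\}$ and $t_0=\lceil C\mathcal R\rceil$. Independence gives $\mathbb E\xi_t^2\le\sigma^2/(b\tau_*)\le\beta^2$.

For $t<t_0$ the anchor is fixed. Put $\bar Z_t=\mathbb EZ_t$. The last claim of Lemma C.1 and Jensen's inequality give $\mathbb Em_t^2\ge\min\{\bar Z_{t+1},\bar Z_{t+1}^2\}/169$. Hence

$$\bar Z_{t+1}+c\min\{\bar Z_{t+1},\bar Z_{t+1}^2\}\le\bar Z_t+2\beta^2,\qquad\bar Z_1\le C(1+\Delta).$$

While $\bar Z_{t+1}\ge1$, the sequence decreases geometrically. While $C\beta\le\bar Z_{t+1}\le1$, its reciprocal increases by a constant at each step. Once below $C\beta$, it stays there. This takes $O(\log(2+\Delta)+1/\beta)=O(\mathcal R)$ steps, so $\bar Z_{t_0}\le C\beta$.

Now sum Lemma C.1 over $t_0\le t<2t_0$, using $V_t\ge\inf\Phi$ and $P(0)\le\Phi(0)$:

$$\frac1{t_0}\sum_{t=t_0}^{2t_0-1}\mathbb E\|\nabla P(u_t)\|^2\le\frac{2(\Delta+C\beta)}{\beta t_0}+C\beta\le\epsilon^2.$$

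The number of rounds is $2t_0b\le C\mathcal R(1+\mathcal B/\tau_*)$. ∎

### C.3 Proof of the Intermediate Lemma

*Tracking.* The identity $\hat x=u-\frac12\nabla_xF(\hat x,y)$ shows that $\hat x$ is $1$-Lipschitz in $y$ and $2$-Lipschitz in $u$. Also $\nabla_y\Psi=\nabla_yF(\hat x,y)$ and $\nabla_u\Psi=2(u-\hat x)=\nabla_xF(\hat x,y)$. Hence $\Psi$ is $2$-smooth in each argument. The $x$-update gives $e_{t+1}\le(e_t+\xi_t)/2+r_t+2\beta_t\|g_x\|$, and so

$$e_{t+1}^2\le\tfrac12e_t^2+\tfrac32\xi_t^2+6r_t^2+24\beta_t^2\|g_x\|^2.\tag{10}$$

*Ascent.* The projection satisfies $\langle g_y,y_{t+1}-y_t\rangle\ge10r_t^2$. Thus

$$\Psi(y_{t+1},u_t)-\Psi(y_t,u_t)\ge9r_t^2-(e_t+\xi_t)r_t\ge7r_t^2-\tfrac14(e_t^2+\xi_t^2).\tag{11}$$

*Error bound.* For any $(y,u)$, write $\hat x=\hat x(y,u)$. The function $\Phi+\|\cdot-u\|^2$ is $1$-strongly convex, and $\nabla P(u)-\nabla_u\Psi(y,u)=2(\hat x-u^+)$. With Assumption 4 this gives

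$$\tfrac18\|\nabla P(u)-\nabla_u\Psi(y,u)\|^2+P(u)-\Psi(y,u)\le\Phi(\hat x)-F(\hat x,y)\le\max_{y'\in\mathcal Y}\langle\nabla_y\Psi(y,u),y'-y\rangle.\tag{12}$$

At a maximizer $y$ of $\Psi(\cdot,0)$, the right side is zero. So $\hat x(y,0)$ is the proximal point of $0$, whose norm is at most $\sqrt\Delta$. This proves $e_0\le1+\sqrt\Delta$.

At $(y_{t+1},u_t)$ we have $\|\nabla F(\hat x,y_{t+1})-g\|\le2m_t$. The projection gives $\langle g_y,y'-y_{t+1}\rangle\le10r_t$ for all $y'\in\mathcal Y$. Hence the right side of (12) is at most $12m_t$. If $\beta_t=0$, then $e_{t+1}\le m_t$, and the bound on $Z_{t+1}$ follows.

*Descent.* Let $v=\nabla P(u_t)$ and $v'=\nabla_u\Psi(y_{t+1},u_t)$. By the preceding paragraph, $\|v-v'\|^2+\|v-g_x\|^2\le C(m_t+m_t^2)$. Combining (10), (11) and the smoothness of $2P-\Psi(y_{t+1},\cdot)$ gives

$$\begin{aligned}V_{t+1}-V_t&\le-\frac{m_t^2}{12}+2\xi_t^2-\beta_t\langle2v-v',g_x\rangle+C\beta_t^2\|g_x\|^2\\&\le-\frac{m_t^2}{12}+2\xi_t^2-\frac{\beta_t}2\|v\|^2+C\beta_t(m_t+m_t^2).\end{aligned}$$

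For $\beta_t\le c$, Young's inequality bounds the last term by $m_t^2/24+C\beta_t^2$. ∎
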